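# When Does the Future Entropy of a Hidden Markov Model Have a Formula?

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-guided decoding replaces the future entropy of a hidden Markov model (HMM) by upper and lower bounds. An exact formula is known when the model is a deterministic probabilistic circuit, and we prove converses to this fact. For every HMM with rational parameters, the $k$-step entropies satisfy a linear recurrence with polynomial coefficients if and only if the model is equivalent to an unambiguous weighted automaton, the finite-state form of a deterministic circuit. We then consider HMMs that have a fixed zero pattern and stop at an end-of-sequence token. The entropy of the whole continuation is a holonomic function of the parameters if and only if such an automaton exists with symbolic weights. It is analytic at a parameter if and only if some complex neighborhood contains no zero of any likelihood polynomial. With positive initial and emission probabilities and at least three ordinary tokens, these criteria classify all transition graphs. In that setting, a fully connected graph on two or more states gives an entropy that is not differentially algebraic, and an irreducible periodic graph gives an entropy that is nowhere analytic.

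## 1 INTRODUCTION

Chen et al. [2026] guide a language model by the future entropy of an HMM surrogate. They write the HMM as a probabilistic circuit (PC) and bound its entropy by sums of top-down probabilities times local logarithmic terms. Their upper bound is exact if the circuit is deterministic, the case in which entropy is known to be tractable [Cortes et al., 2008, Vergari et al., 2021]. This raises the question of which other models admit an exact expression of the same kind, or of any kind.

Worst-case hardness does not answer this question for a given model. The question goes back to Blackwell [1957], who suggested that the entropy rate of an HMM is an intrinsically complicated function of its parameters; see also Travers [2014]. Han and Marcus [2006] proved that the rate is analytic under positivity assumptions. They also gave necessary and sufficient conditions for binary chains with an unambiguous symbol, allowing perturbations of zero entries. More recently, Mergen proved differential transcendence for the binary symmetric chain observed through a binary symmetric channel (we rely on the account in [LI, 2026]). These results concern particular families or give sufficient conditions.

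We obtain necessary and sufficient conditions for any number of states and tokens. They all rest on one observation: in $\sum_w P(w)\log P(w)$, the logarithm of a prime factor of the likelihood has a positive coefficient, so different words cannot cancel it. Our contributions are threefold.

First, **determinism is necessary** for linear recurrences in the horizon and for holonomic formulas in the parameters. The former holds for every rational HMM (Theorem 4.1), and the latter for every terminating zero pattern (Theorem 4.2).

Second, we **locate every singularity** of the total future entropy of a terminating zero pattern. The singularities are exactly the real limit points of the complex zeros of the likelihoods (Theorem 4.3). Yang and Lee [1952] showed in statistical mechanics that an absence of zeros implies analyticity. Our main step is the converse for entropy.

Third, we **classify all transition graphs** of terminating HMMs with positive initial and emission probabilities and at least three ordinary tokens (Theorem 5.1). Two alternating states already give an entropy that is analytic at no parameter. We know of no earlier published finite HMM with this property.

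## 2 PRELIMINARY

This section fixes the models and the meaning of a formula.

### 2.1 HIDDEN MARKOV MODELS

An HMM has $C$ states, a finite vocabulary, an initial distribution $\gamma$, a transition matrix $\alpha$ and an emission matrix $\beta$. We write $Y_t$ for the state at position $t$. The output begins with $w=x_1\cdots x_k$ with probability

$$P_w=\sum_{y_1,\dots,y_k}\gamma_{y_1}\beta_{y_1,x_1}\prod_{t=2}^k\alpha_{y_{t-1},y_t}\beta_{y_t,x_t}. \tag{1}$$

The empty word has probability $1$. The *$k$-step future entropy* is $H_k=-\sum_{|w|=k}P_w\log P_w$. Conditioning on a prompt only changes $\gamma$.

**Definition 2.1** (Terminating structure). A *structure* specifies which entries of $\gamma,\alpha,\beta$ are positive. Its parameter space $\Theta$ is a product of open simplices. The structure is *terminating* if a distinguished token EOS is eventually emitted with positive probability from every starting state. The other tokens are *ordinary*.

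A *text* is a word whose last token, and no other, is EOS. Let $\mathcal W$ be the set of texts of positive probability. The *total future entropy* is

$$H(\theta)=-\sum_{w\in\mathcal W}P_w(\theta)\log P_w(\theta),\qquad \theta\in\Theta .$$

Open sets and analyticity refer to $\Theta$, so zero entries stay zero.

### 2.2 DETERMINISTIC CIRCUITS

A *weighted automaton* over a field consists of a row vector $\lambda$, square matrices $A_x$ and a column vector $\rho$. It computes $w\mapsto\lambda A_{x_1}\cdots A_{x_k}\rho$, which is a sum over paths. It is *unambiguous* if every word has at most one path of nonzero weight.

**Definition 2.2** (Determinizability). An HMM with rational parameters is *determinizable* if an unambiguous automaton over $\mathbb Q$ computes $w\mapsto P_w$. For a terminating structure, regard the positive parameters as independent variables $u=(u_1,\dots,u_s)$. The structure is *determinizable* if an unambiguous automaton over $\mathbb Q(u)$ computes $P_w(u)$ on texts and $0$ on all other words.

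The name follows the PC convention. Given an unambiguous automaton for a rational HMM, delete its useless states and replace its weights by their absolute values. Unrolling it for $k$ steps gives a PC of size $O(k)$ in which each sum node has at most one nonzero child on any input. After local normalization, the upper bound of Chen et al. [2026] is exact on this PC.

### 2.3 CLOSED FORMS

**Definition 2.3** (Holonomic and differentially algebraic). A sequence $(a_k)$ is *holonomic* if $\sum_{i=0}^r q_i(k)a_{k+i}=0$ for all $k$, where the $q_i$ are real polynomials, not all zero.

Let $f$ be real analytic on a nonempty connected open set, and consider its partial derivatives of all orders, including $f$ itself. We call $f$ *holonomic* if they span a finite-dimensional space over the rational functions. We call $f$ *differentially algebraic* if they generate a field of finite transcendence degree over the rational functions.

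Both classes of functions are rings, and the second contains the first. Every finite sum of rational functions times logarithms of positive rational functions is holonomic. Differentially algebraic functions include all finite compositions of algebraic functions, exponentials, logarithms, polylogarithms of integer order and elliptic functions.

## 3 FROM CIRCUIT PARAMETERS TO THE PRIME FACTORS OF THE LIKELIHOOD

Fix a terminating structure. By Equation 1, each $P_w(u)$ is a polynomial of degree $2|w|$ with nonnegative integer coefficients. It has no zero with all coordinates positive, so each of its factors has constant sign there.

**Definition 3.1** (Primes of a structure). A *prime* of the structure is an irreducible element $Q\in\mathbb Z[u]$ that divides some $P_w$ with $w\in\mathcal W$. We choose its sign so that $Q(u)>0$ for positive $u$. A prime is either a prime number or a nonconstant polynomial. We write $v_Q$ for the exponent of $Q$ in a factorization.

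Grouping texts by length gives

$$F_n(u):=\sum_{w\in\mathcal W,\,|w|=n}P_w\log P_w=\sum_Q R_{Q,n}\log Q,\qquad R_{Q,n}:=\sum_{w\in\mathcal W,\,|w|=n}v_Q(P_w)\,P_w . \tag{2}$$

The polynomial $R_{Q,n}$ has nonnegative coefficients. It is therefore nonzero as soon as $Q$ divides the likelihood of one text of length $n$.

This rules out cancellation within a length. To separate different lengths, let $t\cdot u$ be $u$ with all emission weights multiplied by $t$, so that $P_w(t\cdot u)=t^{|w|}P_w(u)$. This is a length penalty, and renormalizing it gives another HMM with the same structure (Lemma B.1). Hence $H$ determines the series $\sum_n t^nF_n(u)$, and regularity of $H$ constrains all the $F_n$ at once.

## 4 THE EXACT ENTROPY OF HIDDEN MARKOV MODELS

We now state the three criteria. Appendix C contains their proofs.

### 4.1 RECURRENCES IN THE HORIZON

**Theorem 4.1** (Recurrences). *For an HMM with rational parameters, the following are equivalent.*

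1. *The HMM is determinizable.*
2. *$(H_k)$ satisfies a linear recurrence with constant real coefficients.*
3. *$(H_k)$ is holonomic.*
4. *Only finitely many prime numbers occur in the nonzero probabilities $P_w$.*

**Remark.** The two bounds of Chen et al. [2026] accumulate fixed local entropies against the vectors $\gamma\alpha^t$. They therefore satisfy linear recurrences, as does the output of any linear dynamic program with finitely many states and fixed real weights. If a rational HMM is not determinizable, every such program differs from $H_k$ at infinitely many horizons. Condition 1 is decidable [Bell and Smertnig, 2023], so the other three are as well.

For example, mix two coins of biases $1/2$ and $1/3$ with equal weights. A run of $k$ heads has probability $(2^k+3^k)/(2\cdot6^k)$. The numerators are pairwise coprime for $k=1,2,4,8,\dots$, so $(H_k)$ is not holonomic.

### 4.2 FORMULAS IN THE PARAMETERS

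**Theorem 4.2** (Formulas). *For a terminating structure, the following are equivalent.*

1. *The structure is determinizable.*
2. *On all of $\Theta$ we have $H=-\sum_{j=1}^mR_j\log Q_j$, with rational functions $R_j$ and polynomials $Q_j$ that are positive on $\Theta$.*
3. *$H$ is holonomic on some nonempty open subset of $\Theta$.*
4. *The structure has finitely many primes.*

*If the structure has infinitely many nonconstant primes, then $H$ is not differentially algebraic on any nonempty open subset of $\Theta$.*

Thus any holonomic formula, even one valid only locally, can be replaced by a global formula with the same shape as the circuit upper bound.

### 4.3 THE SINGULARITIES OF ENTROPY

**Theorem 4.3** (Analyticity). *For a terminating structure and $\theta\in\Theta$, the function $H$ is real analytic at $\theta$ if and only if $\theta$ has a neighborhood in $\mathbb C^s$ on which no $P_w$ with $w\in\mathcal W$ vanishes.*

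Although $H$ is an average over texts, this criterion is a worst-case condition. A sequence of texts whose zeros approach $\theta$ destroys analyticity, however unlikely those texts are. Rare regions play a similar role in the singularities of Griffiths [1969].

The criterion gives a test in terms of the latent variables. For a set $A$ of parameters, let $N_A$ count the factors from $A$ in the term of Equation 1 selected by the hidden path.

**Corollary 4.1** (Posterior variance). *For a terminating structure, if $H$ is analytic at $\theta$, then there is a constant $K$ such that $\operatorname{Var}_\theta(N_A\mid w)\le K|w|$ for all $A$ and all $w\in\mathcal W$.*

**Remark.** Restarting the model after each EOS gives a hidden Markov process with entropy rate $H/\mathbb E|w|$, by the renewal formula. The denominator is a positive rational function on $\Theta$. Theorems 4.2, 4.3 and 5.1 therefore also hold for this entropy rate.

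## 5 A CLASSIFICATION OF HMM SURROGATES

Suppose now that every state can start a text and can emit every token. The structure is then determined by the directed graph of positive transitions. Call a strongly connected component *cyclic* if it contains a cycle, counting self-loops. Every state has an outgoing transition, so at least one cyclic component exists.

**Theorem 5.1** (Classification). *Consider a terminating structure with at least three ordinary tokens in which all entries of $\gamma$ and $\beta$ are positive. Exactly one of the following cases applies.*

1. *Only one state lies on a cycle. Then $H$ has the finite formula of Theorem 4.2.*
2. *There is one cyclic component, and it is aperiodic with at least two states. Then $H$ is analytic on all of $\Theta$.*
3. *There is one cyclic component, and it is periodic. Then $H$ is analytic at no point of $\Theta$.*
4. *There are several cyclic components. Then there is a nonempty open subset of $\Theta$ at no point of which $H$ is analytic.*

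*In cases 2–4, $H$ is not differentially algebraic on any nonempty open set.*

Under these assumptions, a fully connected surrogate with $C\ge2$ falls under case 2. The analyticity in that case follows the complex contraction method of Han and Marcus [2006].

The smallest instance of case 3 has two states that alternate. Each text has only two hidden paths, so the joint entropy of tokens and states exceeds $H$ by at most $\log2$. Nevertheless, no analytic expression agrees with $H$ on any nonempty open set.

## 6 CONCLUSION

For rational HMMs, linear recurrences for future entropy exist exactly for determinizable models. For terminating structures, the same is true of holonomic formulas, and the complex zeros of the likelihood determine where the entropy is analytic. These results concern exact expressions and do not obstruct numerical approximation.

Two questions remain open. A structure with infinitely many prime numbers but finitely many nonconstant primes has a non-holonomic entropy, but we have not shown that it fails to be differentially algebraic. This case does not arise in Theorem 5.1. We also have no analogue of Theorems 4.2 and 4.3 for entropy rates of processes without restarts.

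## References

Jason Bell and Daniel Smertnig. Noncommutative rational Pólya series. *Selecta Mathematica*, 27, 2021.

Jason Bell and Daniel Smertnig. Computing the linear hull: Deciding Deterministic? and Unambiguous? for weighted automata over fields. In *LICS*, 2023.

David Blackwell. The entropy of functions of finite-state Markov chains. In *Transactions of the First Prague Conference on Information Theory*, 1957.

Zhizhen Chen, Daniel Israel, Guy Van den Broeck, and Zhe Zeng. Entropy-guided LLM decoding via probabilistic circuits. 2026.

Corinna Cortes, Mehryar Mohri, Ashish Rastogi, and Michael Riley. On the computation of the relative entropy of probabilistic automata. *International Journal of Foundations of Computer Science*, 19, 2008.

Jason Eisner. Parameter estimation for probabilistic finite-state transducers. In *ACL*, 2002.

Robert B. Griffiths. Nonanalytic behavior above the critical point in a random Ising ferromagnet. *Physical Review Letters*, 23, 1969.

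Guangyue Han and Brian Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Transactions on Information Theory*, 52, 2006.

[LI] Local incompatibility of entropy rates for hidden Markov models under embeddings. *arXiv:2612.30651*, 2026.

J. F. Ritt and Eli Gourin. An assemblage-theoretic proof of the existence of transcendentally transcendental functions. *Bulletin of the AMS*, 33, 1927.

Józef Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. *Annales Polonici Mathematici*, 22, 1969.

Nicholas F. Travers. Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition. *Stochastic Processes and their Applications*, 124, 2014.

Antonio Vergari, YooJung Choi, Anji Liu, Stefano Teso, and Guy Van den Broeck. A compositional atlas of tractable circuit operations for probabilistic inference. In *NeurIPS*, 2021.

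Michel Waldschmidt. *Diophantine Approximation on Linear Algebraic Groups*. Springer, 2000.

C. N. Yang and T. D. Lee. Statistical theory of equations of state and phase transitions I. *Physical Review*, 87, 1952.

# Supplementary Material

## A TWO RESULTS FROM THE LITERATURE

Besides textbook analysis and algebra, we use the following two theorems.

**Theorem A.1** [Bell and Smertnig, 2021]. *Let a weighted automaton over a field $\mathbb K$ compute $f$. If the nonzero values of $f$ lie in a finitely generated subgroup of $\mathbb K^\times$, then an unambiguous weighted automaton over $\mathbb K$ computes $f$.*

Both functions in Definition 2.2 are computed by weighted automata. For a normalized HMM, take $\lambda=\gamma$, $A_x=\operatorname{diag}(\beta_{\cdot,x})\alpha$ and $\rho=\mathbf 1$. For texts, let EOS instead lead from state $i$, with weight $\beta_{i,\mathrm{EOS}}$, to a new state. This state has no outgoing edges and is the only final state.

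**Theorem A.2** (Masser, Waldschmidt; see Waldschmidt [2000, Chapter 12]). *Let $M_p$ be rational matrices of the same size, indexed by finitely many prime numbers, and let the $X_p$ be independent variables. Then*

$$\operatorname{rank}_{\mathbb Q(X)}\sum_pX_pM_p\le2\operatorname{rank}_{\mathbb R}\sum_p(\log p)M_p .$$

## B AUXILIARY RESULTS

We first pass from normalized parameters to free weights. We then show that unambiguity produces formulas, and that formulas allow only finitely many independent logarithms. Throughout, $K$ denotes constants that do not depend on the text or its length.

### B.1 RENORMALIZATION

Fix a terminating structure. For positive weights $u$, put

$$e_i=\beta_{i,\mathrm{EOS}},\qquad B_{ij}=\alpha_{ij}\sum_{x\ne\mathrm{EOS}}\beta_{ix}.$$

Let $\mathcal D$ be the open set of positive $u$ for which $B$ has spectral radius less than $1$. Termination gives $\Theta\subset\mathcal D$. On $\mathcal D$, define

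$$Z=\sum_{w\in\mathcal W}P_w=\gamma(I-B)^{-1}e,\qquad F=\sum_nF_n,\qquad G(t,u)=\sum_nt^nF_n(u).$$

**Lemma B.1** (Free weights). *Let $\theta\in\Theta$.*

1. *There is $q<1$ such that $\sum_{w\in\mathcal W,|w|=n}|P_w(u)|\le Kq^n$ for complex $u$ near $\theta$. For real $u$ near $\theta$, the series $G(\cdot,u)$ is holomorphic and uniformly bounded on a disc $|t|<R$ with $R>1$.*
2. *If $H$ is analytic, holonomic or differentially algebraic near $\theta$, then $G$ has the same property near $(1,\theta)$.*

*Proof.* Choose $u^+\in\mathcal D$ that exceeds $\theta$ in every coordinate. Near $\theta$ we have $|P_w(u)|\le P_w(u^+)$. The sum of these bounds over length $n$ is $\gamma B^{n-1}e$ evaluated at $u^+$, which decays exponentially. For positive $u$,

$$(\min_i u_i)^{2|w|}\le P_w(u)\le C^{|w|}(\max_i u_i)^{2|w|}.$$

Hence $|F_n(u)|\le Knq^n$ for real $u$ near $\theta$. This proves part 1.

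For part 2, put $z=(I-B)^{-1}e$ and $y=\alpha z$. Both vectors are positive. Define $\nu(u)$ by

$$\gamma'_i=\frac{\gamma_iz_i}{Z},\qquad \alpha'_{ij}=\frac{\alpha_{ij}z_j}{y_i},\qquad \beta'_{ix}=\frac{\beta_{ix}y_i}{z_i}\quad(x\ne\mathrm{EOS}),\qquad \beta'_{i,\mathrm{EOS}}=\frac{e_i}{z_i}.$$

The equation $z=e+Bz$ shows that these parameters are normalized. So $\nu:\mathcal D\to\Theta$ is a rational map, and it is the identity on $\Theta$. The extra factors telescope along each path, giving $P_w(\nu(u))=P_w(u)/Z(u)$. Therefore

$$F=Z\,(\log Z-H\circ\nu),\qquad G(t,u)=F(t\cdot u)-(\log t)\,t\,\partial_tZ(t\cdot u).$$

The maps $\nu$ and $(t,u)\mapsto t\cdot u$ are rational submersions at the relevant points. By the chain rule, composition with them preserves each of the three properties. The remaining operations are ring operations with rational functions and their logarithms. □

### B.2 ADDITIVE FUNCTIONALS

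The next construction is the expectation semiring of Eisner [2002].

**Lemma B.2** (Additive functionals). *Let an unambiguous automaton over $\mathbb K$ compute $f$. Let $\phi$ be a homomorphism from $\mathbb K^\times$ to the additive group of an extension field. Then*

$$\sum_nt^n\sum_{|w|=n,\ f(w)\ne0}f(w)\,\phi(f(w))$$

*is a rational function of $t$ over that extension field.*

*Proof.* Replace each nonzero weight $a$ by $a(1+\epsilon\phi(a))$, where $\epsilon^2=0$. The unique path of $w$ now has weight $f(w)(1+\epsilon\phi(f(w)))$. The series is the coefficient of $\epsilon$ in $\lambda(I-t\sum_xA_x)^{-1}\rho$, computed with the new weights. □

### B.3 RECURRENCES ALLOW FINITELY MANY PRIMES

The logarithms of prime numbers are not known to be algebraically independent. Theorem A.2 still suffices, because one recurrence generates enough others to absorb its factor of two.

**Lemma B.3** (Holonomic entropy sequences). *For each $k\ge0$, let $W_k$ be a finite multiset of positive rationals. Suppose that only finitely many primes occur in all their denominators. If $a_k=\sum_{x\in W_k}x\log x$ is holonomic, then only finitely many primes occur in all their numerators.*

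*Proof.* Let $\sigma$ be the shift on sequences. Suppose a nonzero operator $L$, of order at most $r$ and degree at most $d$ in $k$, annihilates $(a_k)$. Choose $N>2(d+r)$. Form the matrix with rows $k\ge0$, columns $(i,j)$ for $0\le i,j<N$, and entries $k^ia_{k+j}$.

The operators $k^i\sigma^jL$ with $i<N-d$ and $j<N-r$ give vectors in its kernel. These vectors are linearly independent, since comparing leading coefficients shows that a product of nonzero recurrence operators is nonzero. The real rank is therefore at most

$$N^2-(N-d)(N-r)\le N(d+r)<N^2/2 .$$

Write $a_k=\sum_pc_{k,p}\log p$, where $c_{k,p}=\sum_{x\in W_k}x\,v_p(x)$. Put $\tilde a_k=\sum_pc_{k,p}X_p$. Applying Theorem A.2 to each finite set of rows shows that $(k^i\tilde a_{k+j})$ has rank less than $N^2$. A nonzero kernel vector is a recurrence for $(\tilde a_k)$, and it involves only finitely many variables $X_p$.

The leading coefficient of this recurrence is a nonzero polynomial in $k$, so it is nonzero for large $k$. By induction, the whole sequence $(\tilde a_k)$ involves only finitely many variables. Thus, for all but finitely many $p$, we have $c_{k,p}=0$ for every $k$. If such a $p$ divides no denominator, all terms of $c_{k,p}$ are nonnegative. Hence $p$ divides no numerator. □

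### B.4 DIFFERENTIAL EQUATIONS ALLOW FINITELY MANY LOGARITHMS

The following two facts are classical; for the first, compare Ritt and Gourin [1927]. We include short proofs.

**Lemma B.4** (Coefficient field). *Let $\mathbb K$ have characteristic zero, and let $g=\sum_ng_nt^n$ have coefficients in an extension of $\mathbb K$. Suppose $\Phi(t,g,g',\dots,g^{(r)})=0$ for a nonzero polynomial $\Phi$ over $\mathbb K$. Then $\mathbb L=\mathbb K(g_0,g_1,\dots)$ has transcendence degree at most $r$ over $\mathbb K$.*

*Proof.* Choose $\Phi$ of least total degree in its last $r+1$ variables. Let $\Phi_i$ be its partial derivatives in those variables, evaluated at $g$. By minimality, they are not all zero.

Apply a $\mathbb K$-derivation $\delta$ of $\mathbb L$ coefficientwise to the equation. This gives $\sum_i\Phi_i\,(\delta g)^{(i)}=0$. The solutions of this nonzero linear equation in $\mathbb L((t))$ form an $\mathbb L$-space of dimension at most $r$. The linear map $\delta\mapsto\delta g$ is injective, because the $g_n$ generate $\mathbb L$. Finally, any $m$ algebraically independent elements give $m$ linearly independent derivations. Hence $m\le r$. □

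**Lemma B.5** (Independent logarithms). *The logarithms of distinct nonconstant primes $Q_1,\dots,Q_m$ of a structure are algebraically independent over $\mathbb R(u)$.*

*Proof.* Suppose $\Psi(u,\log Q_1,\dots,\log Q_m)=0$ on an open set, for a nonzero polynomial $\Psi$. Restrict to a generic real line through that set. On this line $\Psi$ remains nonzero, and the $Q_j$ are nonconstant and pairwise coprime.

Continuation around a complex zero of $Q_j$ adds a nonzero multiple of $2\pi i$ to $\log Q_j$ and fixes the other logarithms. So at each nearby point $u$ of the line, $\Psi(u,\cdot)$ vanishes on a product of $m$ infinite sets. It is then the zero polynomial, a contradiction. □

## C PROOFS OF THE MAIN RESULTS

### C.1 PROOF OF THEOREM 4.1 (RECURRENCES)

*Proof.* Lemma B.2 with $\phi(a)=\log|a|$ shows that 1 implies 2. Condition 2 is a special case of 3. The denominators of the $P_w$ involve only primes from the denominators of the parameters, so Lemma B.3 shows that 3 implies 4. Theorem A.1 shows that 4 implies 1. □

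### C.2 PROOF OF THEOREM 4.2 (FORMULAS)

We prove the final assertion first, since the equivalence uses it.

*Proof.* Suppose $H$ is differentially algebraic near $\theta$. By Lemma B.1, there is a nonzero real polynomial $\Phi$ such that

$$\Phi(t,u,G,\partial_tG,\dots,\partial_t^rG)=0$$

near $(1,\theta)$. For each fixed real $u$ near $\theta$, this identity extends to the disc $|t|<R$. It is therefore an identity of power series in $t$. By Lemma B.4, the $F_n$ generate a field of finite transcendence degree over $\mathbb R(u)$.

Suppose a nonconstant prime $Q$ first appears at length $n$. By Equation 2, $\log Q$ has a nonzero coefficient in $F_n$ and is absent from $F_1,\dots,F_{n-1}$. By Lemma B.5, $F_n$ is transcendental over $\mathbb R(u)(F_1,\dots,F_{n-1})$. This can happen for only finitely many $n$. Each length contributes finitely many primes, so there are finitely many nonconstant primes.

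**3 implies 4.** A holonomic $H$ is differentially algebraic, so there are finitely many nonconstant primes. Write $P_w=c_w\prod_QQ^{v_Q(P_w)}$, with the product over those primes and $c_w$ a positive integer.

By Lemma B.1, we have $\sum_iq_i(t,u)\partial_t^iG=0$ near $(1,\theta)$, for polynomials $q_i$ that are not all zero. Choose a rational $u$ near $\theta$ at which they remain not all zero. The equation extends to $|t|<R$, and comparing coefficients shows that $(F_n(u))_n$ is holonomic. By Lemma B.3, the rationals $P_w(u)$ involve finitely many prime numbers. So do the finitely many rationals $Q(u)$, and hence so do the $c_w$.

**4 implies 1.** This is Theorem A.1 over $\mathbb Q(u)$.

**1 implies 2.** Each $P_w$ is a product of weights from a fixed finite set, so the structure has finitely many primes. By Equation 2,

$$H=-\sum_QR_Q\log Q,\qquad R_Q=\sum_nR_{Q,n}.$$

Since $v_Q(P_w)=O(|w|)$, Lemma B.1 shows that $R_Q$ is holomorphic near each point of $\Theta$.

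Lemma B.2 with $\phi=v_Q$ gives coprime polynomials $D,N$ such that $D(t,u)\sum_nt^nR_{Q,n}(u)=N(t,u)$. Hence $D(1,u)R_Q(u)=N(1,u)$. The polynomial $D(1,\cdot)$ is nonzero, since otherwise $t-1$ would divide both $D$ and $N$. Thus $R_Q$ is rational. It is holomorphic near $\Theta$, so its reduced denominator has no zero on $\Theta$.

**2 implies 3.** All derivatives of $H$ lie in the span of $1,\log Q_1,\dots,\log Q_m$ over the rational functions. □

### C.3 PROOF OF THEOREM 4.3 AND COROLLARY 4.1 (ANALYTICITY)

Sufficiency follows by summing the series. For necessity, we extend all the $F_n$ to one complex domain, using Bernstein's method for separately analytic functions [Siciak, 1969]. Positivity then excludes zeros from that domain.

*Proof of sufficiency.* Suppose no $P_w$ vanishes on a polydisc centered at $\theta$. There $\log P_w$ has a holomorphic branch whose real part is at most $K|w|$. Also $|\log P_w(\theta)|\le K|w|$. The Borel–Carathéodory inequality, applied on complex lines through $\theta$, gives

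$$|\log P_w(u)|\le K|w| \tag{3}$$

on a smaller polydisc that does not depend on $w$. By Lemma B.1, $\sum_wP_w\log P_w$ converges uniformly on a complex neighborhood of $\theta$. Its restriction to $\Theta$ is $-H$. □

*Proof of necessity.* Suppose $H$ is analytic at $\theta$.

**Step 1: a common domain.** By Lemma B.1, $G$ has a bounded holomorphic extension to a neighborhood of $(1,\theta)$. Choose a small real cube centered at $\theta$, and identify it affinely with $[-1,1]^s$.

Let $\mathcal E_\varrho$ be the open Bernstein ellipse, with foci $\pm1$ and semiaxes summing to $\varrho$. If the cube and $\eta\in(0,1/4)$ are small enough, then $1+\eta<R$ and the following hold.

- For $u\in[-1,1]^s$, the function $G(\cdot,u)$ is holomorphic and uniformly bounded on $|t|<R$.
- For $|t-1|\le\eta$, the function $G(t,\cdot)$ extends holomorphically and with a uniform bound to $\mathcal E_2^s$.

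For $m\in\mathbb N^s$, let $a_m(t)$ be the coefficient of $\prod_jT_{m_j}(u_j)$ in the Chebyshev expansion of $G(t,\cdot)$, and put $|m|=\sum_jm_j$. Each $a_m$ is an integral over the real cube. It is therefore holomorphic on $|t|<R$, with $|a_m|\le K$ uniformly in $m$. On $|t-1|\le\eta$, Bernstein's estimate gives $|a_m(t)|\le K2^{-|m|}$.

Apply the two-constants theorem in the disc $|t|<R$ with the small disc removed. It gives $\omega>0$, independent of $m$, such that

$$|a_m(t)|\le K2^{-\omega|m|}\qquad\text{for }|t|=\tfrac12 .$$

The $m$-th Chebyshev coefficient of $F_n$ is the $n$-th Taylor coefficient of $a_m$. By Cauchy's estimate, its modulus is at most $K2^n2^{-\omega|m|}$. So every $F_n$ extends holomorphically to the same convex domain $\Omega=\mathcal E_{2^\omega}^s$.

**Step 2: no zeros in that domain.** Suppose $P_w(u^*)=0$, where $u^*\in\Omega$ and $|w|=n$. For each $v\in\mathcal W$ of length $n$, put

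$$p_v(\zeta)=P_v\big(\theta+\zeta(u^*-\theta)\big).$$

The values of $\zeta$ that correspond to points of $\Omega$ form a convex domain containing $0$ and $1$. The restriction of $F_n$ is holomorphic on this domain, and near $0$ it equals $\sum_vp_v\log p_v$.

Continue this sum along a loop in the domain, based at $0$, that winds once around $1$ and around no other zero of the $p_v$. Its value at $0$ increases by

$$2\pi i\sum_v\operatorname{ord}_{\zeta=1}(p_v)\,P_v(\theta).$$

Every term of the sum is nonnegative, and the term $v=w$ is positive. This contradicts the fact that $F_n$ is single-valued. Hence no $P_w$ vanishes on $\Omega$. □

*Proof of Corollary 4.1.* Multiply the parameters in $A$ by $e^\zeta$. The second derivative of $\log P_w$ at $\zeta=0$ is $\operatorname{Var}_\theta(N_A\mid w)$. By Theorem 4.3, Equation 3 holds on a disc in $\zeta$ that does not depend on $w$ or $A$. Cauchy's estimate gives the bound. □

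### C.4 PROOF OF THEOREM 5.1 (CLASSIFICATION)

We use two elementary observations. First, if there is only one cyclic component $S$, then no transition leaves $S$, and $Y_t\in S$ for all $t\ge C$. Second, let $\kappa$ be the smallest emission probability. Changing one ordinary token multiplies each path weight by a factor in $[\kappa,\kappa^{-1}]$. It therefore multiplies each posterior probability by a factor in $[\kappa^2,\kappa^{-2}]$.

*Proof.* **Case 1.** For $|w|>C$, the polynomial $P_w$ is $P_{x_1\cdots x_C}$ times a monomial. There are thus finitely many primes, and Theorem 4.2 applies.

**Case 2.** Fix $\theta$. Choose $L$ so that every product of $L$ matrices $\operatorname{diag}(\beta_{\cdot,x})\alpha$ is entrywise positive on $S\times S$. Apart from finitely many short texts, $P_w$ is the product of a row vector, a sequence of such blocks, and a column vector. All these factors are indexed by $S$, come from a fixed finite collection, and are entrywise positive at $\theta$. For complex $u$ close enough to $\theta$, their entries have relative errors at most any prescribed $\varepsilon$.

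Choose $c\in(0,1)$ no larger than any ratio of two entries of one block at $\theta$. Choose $\eta\in(0,1)$ so small that $2(1-c)\tan(\eta/2)\le(1-c/2)\eta$. Call a vector *narrow* if its entries are nonzero and their arguments lie in an arc of length $\eta$.

Rotate a narrow row vector $v$ so that its arguments lie in $[-\eta/2,\eta/2]$, and let $M$ be a block at $\theta$. Then $\tan\arg(vM)_j$ is an average of the numbers $\tan\arg v_i$, with weights

$$\frac{M_{ij}\operatorname{Re}v_i}{\sum_lM_{lj}\operatorname{Re}v_l}\ \ge\ c\,\frac{\operatorname{Re}v_i}{\sum_l\operatorname{Re}v_l}.$$

These averages share a part of mass $c$. The arguments of $vM$ therefore differ by at most $(1-c/2)\eta$.

Perturbing $M$ changes each $(vM)_j$ by a relative amount at most $2\varepsilon$, and hence changes its argument by at most $4\varepsilon$. If $8\varepsilon\le c\eta/2$, the perturbed blocks preserve narrowness. The initial vector is narrow, and the same relative estimate shows that the final product with the column vector is nonzero. Theorem 4.3 gives analyticity.

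**Case 3.** Let $S_0,\dots,S_{d-1}$ be the cyclic classes of $S$, with $d\ge2$. A long path has a *phase* $J\in\mathbb Z/d\mathbb Z$, defined by $Y_t\in S_{J+t}$ whenever $Y_t\in S$. Suppose $H$ is analytic at $\theta$. Take three ordinary tokens $a,b,c$, and for large $m$ put

$$w=(ac^{d-1})^m(bc^{d-1})^m\,\mathrm{EOS},\qquad w'=(cac^{d-2})^m(cbc^{d-2})^m\,\mathrm{EOS}.$$

Change $w$ into $w'$ from left to right, one token at a time. In every intermediate text, at least one of $a,b$ occurs exactly $m$ times, all at positions in one residue class $r$.

Let $N$ count the emissions of that token from $S_{j+r}$. Then $N=0$ if $J\ne j$, and $N\ge m-C$ if $J=j$. Let $p_j$ be the posterior probability of phase $j$. Corollary 4.1 gives

$$p_j(1-p_j)(m-C)^2\le K(2dm+1).$$

So each $p_j$ is within $O(1/m)$ of $0$ or $1$, and exactly one phase is dominant. Changing one token leaves that phase with probability at least $\kappa^2/2$, so it stays dominant. Thus $w$ and $w'$ have the same dominant phase.

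On the other hand, $w=y\,c\,\mathrm{EOS}$ and $w'=c\,y\,\mathrm{EOS}$ for the same word $y$. Delete the first $C$ tokens of $y$ to obtain $z$. Let $L_j$ be the sum, over $i\in S_{j+C+1}$, of the probability of emitting $z$ starting from state $i$.

The word $z$ starts at position $C+1$ in $w$ and at position $C+2$ in $w'$. Every state of $S$ is possible at both positions, and only boundedly many tokens lie outside $z$. Hence

$$\Pr(w,\ J=j)\asymp L_j\asymp\Pr(w',\ J=j-1),$$

with constants independent of $m$ and $j$. If $j$ is dominant for $w$, then $j-1$ has posterior probability bounded away from zero for $w'$, so it is dominant for $w'$. This is a contradiction.

**Case 4.** Let $S$ be a cyclic component that no transition leaves. There is also a cycle outside $S$. Take ordinary tokens $a,b$. Call an emission a *match* if it is $b$ inside $S$ or $a$ outside $S$. Call the other emissions of $a$ or $b$ *mismatches*.

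Fix $0<\delta<1/C$ and $0<\eta<(\delta/8)^3$. Consider the nonempty open subset of $\Theta$ on which:

- all initial probabilities and allowed transition probabilities exceed $\delta$;
- all matches have probability greater than $1/2$;
- all mismatches have probability in $(\eta,2\eta)$.

Fix $\theta$ in this set, and let $w_k=b^ka^{n-k}\,\mathrm{EOS}$. Let $\tau$ be the number of positions $t\le n$ with $Y_t\notin S$. These positions form an initial segment, so a path has exactly $n-|\tau-k|$ mismatches. Paths with $\tau=0$ and with $\tau=n$ both exist. Putting $\mu=n-\max(k,n-k)$, we obtain

$$P_{w_k}\ge\kappa\,\delta^{n+1}2^{-n}\eta^\mu .$$

The paths with at least $\mu+n/3$ mismatches have total weight at most $(2\eta)^{\mu+n/3}$. Their posterior probability is therefore $O((8\eta^{1/3}/\delta)^n)=o(1)$, uniformly in $k$. They include all paths with $n/3\le\tau\le2n/3$.

Let $p_k=\Pr(\tau>2n/3\mid w_k)$. The same estimate gives $p_0=1-o(1)$ and $p_n=o(1)$. At the first $k$ with $p_k<1/2$, we have $p_k\ge\kappa^2/2$. For this text, both $\tau<n/3$ and $\tau>2n/3$ have posterior probability bounded away from zero. Hence $\operatorname{Var}(\tau\mid w_k)=\Omega(n^2)$.

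Now $\tau=N_A$, where $A$ is the set of ordinary emission parameters outside $S$. By Corollary 4.1, $H$ is not analytic at $\theta$.

**The final assertion.** If a structure has finitely many nonconstant primes, they are all nonzero on a complex neighborhood of any positive point. By Theorem 4.3, its entropy is then analytic everywhere. So cases 3 and 4 have infinitely many nonconstant primes.

In case 2, the graph contains a simple cycle of length at least two. Set the initial weights outside this cycle, and all transition weights not on it, to zero. The $P_w$ specialize to the likelihood polynomials of the cycle, which is a structure in case 3. Specialization preserves the property of having finitely many nonconstant prime factors. So case 2 also has infinitely many nonconstant primes. The last assertion of Theorem 4.2 now applies in all three cases. □
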